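\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=12mm,itemsep=2pt}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\gap}{\mathsf v}
\newcommand{\PR}{\widetilde T}
\newcommand{\xb}{\overline x}
\newcommand{\Id}{\operatorname{Id}}
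\newcommand{\gra}{\operatorname{gra}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\cran}{\overline{\operatorname{ran}}\,}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\fix}{\operatorname{Fix}}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\weakly}{\rightharpoonup}

\title{\textsf{On the Peaceman--Rachford algorithm for angle-bounded operators:\\
period two under uniform monotonicity and\\
the sharp worst-case rate under strong monotonicity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Peaceman--Rachford operator need not be averaged. Its iterates may oscillate, and their successive differences may fail to reveal the gap vector of an inconsistent problem. We show that the oscillation is asymptotically of period at most two when one of the two maximally monotone operators is uniformly monotone and the other is angle-bounded, as every convex subdifferential is. Precisely, the two-step differences converge in norm to four times the gap vector, whether or not any solution exists. If the sum has a zero, then the even and the odd iterates converge weakly. When both operators are angle-bounded, the first is strongly monotone and a normal solution exists, the $n$th shadow has error $O(\ln n/\sqrt n)$, with a constant independent of the dimension. This is the exact worst-case order over all dimensions, logarithm included, already for convex functions. Finally, for a strongly convex function and a convex function on a Hilbert space, the shadows on the strongly convex side converge in norm whenever the gap between the domains is attained, even if there is no normal solution.
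\end{abstract}

\section{Introduction}

In everything that follows,
\[
\boxed{\text{$X$ is a real Hilbert space, and $A,B\colon X\rightrightarrows X$ are maximally monotone.}}
\]
We write $J_A=(\Id+A)^{-1}$ for the resolvent and $R_A=2J_A-\Id$ for the reflected resolvent. Two classical methods for the problem
\begin{equation}\tag{P}\label{P}
\text{find $x\in X$ with $0\in Ax+Bx$}
\end{equation}
are the Peaceman--Rachford and Douglas--Rachford algorithms \cite{PR55,LM}. They iterate, respectively,
\[
\PR=R_BR_A\qquad\text{and}\qquad T=\tfrac12(\Id+\PR).
\]
The iterates form the \emph{governing sequence}, and their images under $J_A$ form the \emph{shadow sequence}. Since \eqref{P} may have no solution, one works with the \emph{gap vector} (or minimal displacement vector) and the set of \emph{normal solutions}:
\begin{equation}\label{e:vZ}
\boxed{\gap=P_{\cran(\Id-T)}0,\qquad Z=\zer\big(-\gap+A+B(\cdot-\gap)\big).}
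\end{equation}

The theory of $T$ rests on the fact that it is averaged. In particular, $T^nx-T^{n+1}x\to\gap$ \cite{BBR}, which underlies infeasibility detection \cite{BGSB} and the analysis of inconsistent problems \cite{BM,RLY}. Much less is known about $\PR$. Lions and Mercier \cite{LM} studied its shadows in the consistent case. Burachik, Caldwell, Kaya, Moursi and Saurette \cite[Theorem~4.3]{BCKMS} reached the inconsistent case: the shadows converge strongly if $Z\neq\varnothing$ and $A$ is uniformly monotone with a supercoercive modulus. Their work leads to three questions.

First, what does the governing sequence do? In the experiments of \cite[Section~6]{BCKMS}, Peaceman--Rachford usually needed the fewest iterations. A relaxed Douglas--Rachford method was nevertheless recommended, because the estimate of $\gap$ available for $\PR$ was Pazy's slow limit $\PR^nx/n\to-2\gap$. The governing sequence is known to converge under further uniformity assumptions \cite{LMV}, but one uniformly monotone operator does not suffice.

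Second, how fast do the shadows converge? Linear rates are known when strong monotonicity is accompanied by a smoothness assumption \cite{LM,GB,BR}. For one strongly convex function and one convex function, Davis and Yin \cite{DY} bounded the error of the best iterate and of the ergodic mean. Their last-iterate bound, of order $n^{-1/4}$ in norm, needs averaging and does not cover $\PR$. The recent sharp last-iterate bounds in \cite{LH} concern Douglas--Rachford with a smooth term.

Third, is a normal solution needed? The condition $Z\neq\varnothing$ asks for a Lagrange multiplier. It can fail in the infeasible control problems that \cite[Section~7]{BCKMS} proposes as the next application (see Example~\ref{ex:control}). Convergence without multipliers is known for Dykstra's algorithm with two sets \cite{BB94} and for augmented Lagrangian methods \cite{ACT}.

\emph{This paper answers the three questions for convex functions, one of which is strongly convex. The first two answers extend to angle-bounded operators. The common reason is that $\PR^2$ is asymptotically as regular as an averaged mapping, although $\PR$ is not.}

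Angle-boundedness (Definition~\ref{d:mon}) is a quantitative form of $3^*$ monotonicity. It holds for all convex subdifferentials, and also for the sums of a rotation and a normal cone operator used in \cite{BCKMS}. With $x_n=\PR^nx_0$, our results are the following.

\begin{enumerate}[label=\fbox{C\arabic*}]
\item Suppose that one operator, or its inverse, is uniformly monotone and that the other is angle-bounded. Theorem~\ref{t:period} shows that
\[
\tfrac14(x_n-x_{n+2})\to\gap ,
\]
with no assumption on the existence of solutions. If \eqref{P} has a solution, then $(x_{2n})$ and $(x_{2n+1})$ converge weakly, and the midpoint of their limits is a fixed point.

\item Suppose that both operators are angle-bounded, that $A$ is strongly monotone and that $Z=\{\xb\}$. Theorem~\ref{t:upper} gives the dimension-free bounds
\[
\norm{x_n-x_{n+2}-4\gap}=O\Big(\frac1{\sqrt n}\Big),\qquad
\norm{J_Ax_n-\xb}=O\Big(\frac{\ln n}{\sqrt n}\Big).
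\]

\item Theorem~\ref{t:lower} shows that both orders are attained by convex functions in dimension $O(n)$. In particular, the logarithm cannot be removed from a dimension-free bound.

\item Let $(A,B)=(\partial f,\partial g)$ with $f$ strongly convex. Theorem~\ref{t:nomult} proves strong convergence of the shadows under the sole condition $\gap\in\dom f-\dom g$. Corollary~\ref{c:sets} settles the behaviour of the shadows on best approximation problems for any two nonempty closed convex sets.
\end{enumerate}

To our knowledge, these results are new even when $\gap=0$. The period-two conclusion resembles the theorem of Goles and Olivos \cite{GO} on symmetric threshold networks, although that theorem is not used here.

\subsection*{Organization and notation}
Section~\ref{s:aux} gathers the tools, and Section~\ref{s:orbits} records the basic identities for orbits. Period two is proved in Section~\ref{s:period}, and the rates in Section~\ref{s:rate}. Section~\ref{s:opt} treats optimization problems without normal solutions, and Section~\ref{s:conc} lists remaining questions. Terms not defined here are as in \cite{BC}. Convex functions are always proper and lower semicontinuous. For a sequence $(z_n)$ we write $\Delta z_n=z_{n+1}-z_n$.

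\section{Auxiliary results}\label{s:aux}

\subsection{Nonexpansive mappings}

\begin{fact}\label{f:ne}
Let $S\colon X\to X$ be nonexpansive and let $x\in X$.
\begin{enumerate}
\item\label{f:pazy} The set $\cran(\Id-S)$ is convex, and $S^nx/n\to-P_{\cran(\Id-S)}0$.
\item\label{f:opial} If $\fix S\neq\varnothing$ and $S^nx-S^{n+1}x\to0$, then $(S^nx)$ converges weakly to a point of $\fix S$.
\end{enumerate}
\end{fact}
\begin{proof}
\ref{f:pazy}: See \cite{Pazy}. \ref{f:opial}: See \cite{Opial} and \cite[Theorem~5.14]{BC}.
\end{proof}

Since $\Id-\PR=2(\Id-T)$, we have $\PR^nx/n\to-2\gap$. The projection theorem also gives
\begin{equation}\label{e:proj}
\scal{\gap}{d-\gap}\ge0\quad\text{and}\quad\norm{d-\gap}^2\le\norm d^2-\norm\gap^2
\qquad\text{for all }d\in\cran(\Id-T).
\end{equation}

\subsection{Angle-bounded operators}

\begin{definition}\label{d:mon}
Let $C\colon X\rightrightarrows X$ be monotone. The inequalities below are required for all $(x,x^*)$, $(y,y^*)$ and $(z,z^*)$ in $\gra C$.
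\begin{enumerate}
\item $C$ is \emph{uniformly monotone} if $\scal{x-y}{x^*-y^*}\ge\phi(\norm{x-y})$ for some increasing $\phi\colon\RR_+\to[0,+\infty]$ that vanishes only at $0$. It is \emph{$\mu$-strongly monotone}, where $\mu>0$, if one can take $\phi(t)=\mu t^2$.
\item $C$ is \emph{$\sigma$-angle-bounded}, where $\sigma\ge1$, if
\begin{equation}\label{e:ab}
\scal{x^*-y^*}{y-z}\le\sigma\scal{x^*-z^*}{x-z}.
\end{equation}
It is \emph{angle-bounded} if this holds for some $\sigma$.
\end{enumerate}
\end{definition}

Condition \eqref{e:ab} is classical; see \cite{BrBr,BH}. Its right side does not involve $(y,y^*)$, so it implies $3^*$ monotonicity. The following examples are standard.

\begin{example}\label{ex:ab}
\begin{enumerate}
\item\label{ex:ab1} The subdifferential of a convex function $f$ is $1$-angle-bounded.
\item\label{ex:ab2} A $\mu$-strongly monotone and $L$-Lipschitz mapping $C\colon X\to X$ is angle-bounded with $\sigma=\max\{1,L^2/(4\mu^2)\}$.
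\item\label{ex:ab3} The sum of two $\sigma$-angle-bounded operators is $\sigma$-angle-bounded.
\end{enumerate}
\end{example}
\begin{proof}
\ref{ex:ab1}: Adding three subgradient inequalities gives $\scal{x^*}{y-x}+\scal{y^*}{z-y}+\scal{z^*}{x-z}\le0$. This is \eqref{e:ab} with $\sigma=1$.

\ref{ex:ab2}: We have
\[
\scal{Cx-Cy}{y-z}\le L\norm{x-z}\norm{y-z}-\mu\norm{y-z}^2\le\frac{L^2}{4\mu}\norm{x-z}^2\le\frac{L^2}{4\mu^2}\scal{Cx-Cz}{x-z}.
\]

\ref{ex:ab3}: Add the two inequalities.
\end{proof}

Thus a rotation of $\RR^2$ through an acute angle plus a normal cone operator is angle-bounded. These are the operators of \cite[Examples~2.13 and~4.5]{BCKMS}.

Angle-boundedness will be used only through the next lemma. It bounds a mixed inner product by the quantities that monotonicity controls.

\begin{lemma}\label{l:cross}
Let $C$ be $\sigma$-angle-bounded, let $(z_k,z_k^*)\in\gra C$ for $k\in\{0,1,2\}$, and set $[k,l]=\scal{z_k-z_l}{z_k^*-z_l^*}$. Then
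\[
-\sigma[1,2]\le\scal{z_1-z_0}{z_2^*-z_0^*}\le[0,1]+\sigma[0,2].
\]
\end{lemma}
\begin{proof}
Apply \eqref{e:ab} with $(x,y,z)=(z_2,z_0,z_1)$ for the left inequality, and with $(x,y,z)=(z_2,z_1,z_0)$ for the right one.
\end{proof}

\section{Orbits and generalized fixed points}\label{s:orbits}

From now on $x_0\in X$, and
\[
\boxed{x_n=\PR^nx_0,\quad p_n=J_Ax_n,\quad a_n=x_n-p_n,\quad q_n=J_BR_Ax_n,\quad b_n=R_Ax_n-q_n.}
\]
Then $(p_n,a_n)\in\gra A$, $(q_n,b_n)\in\gra B$, and
\begin{equation}\label{e:orbit}
x_n=p_n+a_n,\qquad p_n-a_n=q_n+b_n,\qquad x_{n+1}=q_n-b_n.
\end{equation}
Consequently,
\begin{subequations}\label{e:pm}
\begin{align}
\tfrac12(x_n-x_{n+1})&=p_n-q_n=a_n+b_n\in\ran(\Id-T),\label{e:minus}\\
\tfrac12(x_n+x_{n+1})&=p_n-b_n=a_n+q_n.\label{e:plus}
\end{align}
\end{subequations}
For $i,j\in\NN$ set
\[
\delta_{i,j}=\scal{p_i-p_j}{a_i-a_j}+\scal{q_i-q_j}{b_i-b_j}.
\]
Both summands are nonnegative. The next identity is the case $\lambda=1$ of \cite[Lemma~3.6]{BCKMS}.

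\begin{lemma}\label{l:energy}
Let primes denote the sequences generated from a second starting point $x_0'$. Then
\begin{equation}\label{e:energy}
\norm{x_n-x_n'}^2-\norm{x_{n+1}-x_{n+1}'}^2=4\scal{p_n-p_n'}{a_n-a_n'}+4\scal{q_n-q_n'}{b_n-b_n'}.
\end{equation}
In particular, for every $r\in\NN$,
\begin{equation}\label{e:summable}
\sum_{n\ge0}\delta_{n,n+r}\le\tfrac14\norm{x_0-x_r}^2.
\end{equation}
\end{lemma}
\begin{proof}
Use \eqref{e:orbit} and apply $\norm{s+t}^2-\norm{s-t}^2=4\scal st$ twice. For \eqref{e:summable}, take $x_0'=x_r$ and telescope.
\end{proof}

We also need the orbits that correspond to normal solutions; compare \cite[Lemma~3.2 and Proposition~3.4]{BCKMS}.

\begin{lemma}\label{l:ref}
Suppose that $A$ or $B$ is uniformly monotone and that $Z\neq\varnothing$. Then $Z$ is a singleton $\{\xb\}$ and $\fix(\gap+T)\neq\varnothing$. For all $y\in\fix(\gap+T)$ and $n\in\NN$,
\[
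\PR^ny=y-2n\gap,\qquad J_A\PR^ny=\xb,\qquad J_BR_A\PR^ny=\xb-\gap.
\]
\end{lemma}
\begin{proof}
The operator in \eqref{e:vZ} is uniformly monotone, so it has only one zero $\xb$. Choose $a\in A\xb$ with $\gap-a\in B(\xb-\gap)$. Then $J_A(\xb+a)=\xb$ and $J_BR_A(\xb+a)=\xb-\gap$. Hence $\xb+a\in\fix(\gap+T)$.

Now let $y\in\fix(\gap+T)$, so that $\PR y=y-2\gap$. By \eqref{e:minus}, $J_BR_Ay=J_Ay-\gap$ and $J_Ay\in Z$. Moreover, $\norm{\PR y-\PR^2y}\le2\norm\gap$, so \eqref{e:proj} gives $\PR y\in\fix(\gap+T)$. Induction finishes the proof.
\end{proof}

\section{Dynamic consequences: period two}\label{s:period}

\begin{theorem}[\textbf{period two}]\label{t:period}
Suppose that one of $A$ and $B$ is angle-bounded. Call the other one $C$, and suppose that $C$ or $C^{-1}$ is uniformly monotone. Then the following hold:
\begin{enumerate}
\item\label{t:p1} $x_n-x_{n+2}\to4\gap$.
\item\label{t:p2} If $\zer(A+B)\neq\varnothing$, then there are $x_{\rm e},x_{\rm o}\in X$ such that
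\[
x_{2n}\weakly x_{\rm e},\quad x_{2n+1}\weakly x_{\rm o},\quad \PR x_{\rm e}=x_{\rm o},\quad\PR x_{\rm o}=x_{\rm e},\quad\tfrac12(x_{\rm e}+x_{\rm o})\in\fix\PR.
\]
\item\label{t:p3} If $C$ is uniformly monotone and $Z\neq\varnothing$, then $Z=\{\xb\}$,
\[
\tfrac12(p_n+p_{n+1})\to\xb\qquad\text{and}\qquad\tfrac12(q_n+q_{n+1})\to\xb-\gap.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{t:p1}: The sequences $(\Delta p_n)$, $(\Delta a_n)$, $(\Delta q_n)$ and $(\Delta b_n)$ are bounded by $\norm{\Delta x_0}$, by nonexpansiveness. Set
\[
d_n^-=\tfrac12(\Delta x_n-\Delta x_{n+1}),\qquad d_n^+=\tfrac12(\Delta x_n+\Delta x_{n+1}).
\]
By \eqref{e:summable}, $\delta_{n,n+1}\to0$. Uniform monotonicity and \eqref{e:pm} therefore give the following table.
\[
\begin{array}{c|c|c}
\text{uniformly monotone operator}&\text{tends to }0&(d_n^-,d_n^+)\text{ up to }o(1)\\\hline
A&\Delta p_n&(-\Delta q_n,-\Delta b_n)\\
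A^{-1}&\Delta a_n&(\Delta b_n,\Delta q_n)\\
B&\Delta q_n&(\Delta p_n,\Delta a_n)\\
B^{-1}&\Delta b_n&(\Delta a_n,\Delta p_n)
\end{array}
\]
In the first two rows $B$ is $\sigma$-angle-bounded for some $\sigma$. For fixed $k\in\ZZ$, Lemma~\ref{l:cross} and \eqref{e:summable} yield
\[
\abs{\scal{\Delta q_n}{b_{n+k}-b_n}}\le\sigma(\delta_{n,n+1}+\delta_{n,n+k}+\delta_{n+1,n+k})\to0.
\]
Taking the difference for $k+1$ and $k$, we get $\scal{\Delta q_n}{\Delta b_{n+k}}\to0$. In the last two rows, the same argument gives $\scal{\Delta p_n}{\Delta a_{n+k}}\to0$. In all four cases,
\begin{equation}\label{e:orth}
\scal{d_n^-}{d_{n+k}^+}\to0\qquad\text{for every }k\in\ZZ.
\end{equation}

Put $s_n=x_n-x_{n+2}$. Its increment can be written in two ways:
\[
\Delta s_n=\Delta x_n-\Delta x_{n+2}=2(d_n^-+d_{n+1}^-)=2(d_n^+-d_{n+1}^+).
\]
The inner product of the last two expressions tends to $0$ by \eqref{e:orth}. Hence $\Delta s_n\to0$.

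The norms $\norm{s_n}$ decrease to some $\ell\ge0$. Fix $k\ge1$. Since $x_n-x_{n+2k}=\sum_{j<k}s_{n+2j}=ks_n+o(1)$, we have
\[
k\ell=\lim_n\norm{x_n-x_{n+2k}}\le\norm{x_0-x_{2k}}.
\]
Divide by $k$ and let $k\to\infty$. Fact~\ref{f:ne}\ref{f:pazy} gives $\ell\le4\norm\gap$. By \eqref{e:minus} and convexity, $s_n/4\in\cran(\Id-T)$. So \eqref{e:proj} gives $s_n/4\to\gap$.

\ref{t:p2}: Here $\fix\PR\neq\varnothing$ and $\gap=0$. By \ref{t:p1}, Fact~\ref{f:ne}\ref{f:opial} applies to $\PR^2$ at $x_0$ and at $x_1$. This gives weak limits $x_{\rm e},x_{\rm o}\in\fix\PR^2$. The limits $r_{\rm e}=\lim\norm{x_{2n}-x_{\rm e}}$ and $r_{\rm o}=\lim\norm{x_{2n+1}-x_{\rm o}}$ exist, because both sequences decrease. By weak convergence and nonexpansiveness,
\[
r_{\rm o}^2+\norm{x_{\rm o}-\PR x_{\rm e}}^2=\lim_n\norm{x_{2n+1}-\PR x_{\rm e}}^2\le r_{\rm e}^2.
\]
Likewise, $r_{\rm e}^2+\norm{x_{\rm e}-\PR x_{\rm o}}^2\le r_{\rm o}^2$. Adding the two inequalities shows that $\PR$ interchanges $x_{\rm e}$ and $x_{\rm o}$. The image of their midpoint lies within $\frac12\norm{x_{\rm e}-x_{\rm o}}$ of both points, so it is the midpoint itself.

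\ref{t:p3}: Apply \eqref{e:energy} with $x_0'\in\fix(\gap+T)$, and use Lemma~\ref{l:ref}. As in \cite[Theorem~4.3]{BCKMS}, the right side is summable. Hence $p_n\to\xb$ if $C=A$, and $q_n\to\xb-\gap$ if $C=B$. Finally,
\[
\tfrac12(p_n+p_{n+1})-\tfrac12(q_n+q_{n+1})=\tfrac14s_n\to\gap.\qedhere
\]
\end{proof}

Note that $Tx_n=\frac12(x_n+x_{n+1})$. In the setting of \ref{t:p2}, the points $T\PR^nx_0$ therefore converge weakly to a fixed point. It is enough to average once, at the last step.

The next example shows that period two does occur and that neither hypothesis can be dropped. It also shows that $3^*$ monotonicity cannot replace angle-boundedness.

\begin{example}\label{ex:sharp}
Let $X=\RR^2$, let $S$ be the rotation through $\pi/2$, let $K$ be the closed unit ball, and let $\norm{x_0}=1$. In each case below $\gap=0$.
\begin{enumerate}
\item If $A=N_{\{0\}}$ and $B=0$, then Theorem~\ref{t:period} applies and $x_n=(-1)^nx_0$.
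\item If $A=N_{\{0\}}$ and $B=S+N_K$, then $A$ is strongly monotone, both operators are $3^*$ monotone, and $(x_n)$ has minimal period four.
\item If $A$ and $B$ are the normal cone operators of two lines through $0$ at angle $\pi/4$, then both are angle-bounded and $(x_n)$ has minimal period four.
\end{enumerate}
\end{example}
\begin{proof}
(i): We have $R_A=-\Id$ and $R_B=\Id$. (ii): A monotone operator with bounded domain is $3^*$ monotone. For $\norm x=1$ we have $J_Bx=\frac12(x-Sx)$. Thus $R_Bx=-Sx$ and $\PR x=Sx$. (iii): The product of the two reflections is a quarter turn.
\end{proof}

\section{Rates of convergence}\label{s:rate}

\subsection{A dimension-free upper bound}

In this subsection,
\begin{equation}\label{e:H}
\boxed{\text{$A$ and $B$ are $\sigma$-angle-bounded, $A$ is $\mu$-strongly monotone, and $Z=\{\xb\}$.}}
\end{equation}
Fix $y\in\fix(\gap+T)$, and put
\[
\rho=\norm{x_0-y},\qquad\kappa=\sigma+1/\mu.
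\]
Set $\overline a_n=y-2n\gap-\xb$ and $\overline b_n=\gap-\overline a_n$. By Lemma~\ref{l:ref}, $\overline a_n\in A\xb$ and $\overline b_n\in B(\xb-\gap)$. We measure the orbit of $x_0$ relative to that of $y$:
\[
u_n=x_n-y+2n\gap,\quad P_n=p_n-\xb,\quad\alpha_n=a_n-\overline a_n,\quad Q_n=q_n-\xb+\gap,\quad\beta_n=b_n-\overline b_n.
\]
These vectors satisfy the same linear relations \eqref{e:orbit} as $x_n,p_n,a_n,q_n,b_n$. Let
\[
\varepsilon_n=\scal{P_n}{\alpha_n}+\scal{Q_n}{\beta_n},
\]
where both summands are nonnegative. By \eqref{e:energy} and strong monotonicity,
\begin{equation}\label{e:l2}
\norm{u_n}\le\rho,\qquad\sum_{n\ge0}\varepsilon_n\le\frac{\rho^2}4,\qquad\sum_{n\ge0}\norm{P_n}^2\le\frac{\rho^2}{4\mu}.
\end{equation}
The last bound does not prevent a single late term from being large. To rule that out we estimate
\[
E(i,r)=\norm{x_{i+r}-x_i}^2-4r^2\norm\gap^2.
\]
The first step is to show that the drift along $\gap$ does no harm.

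\begin{lemma}\label{l:drift}
Let $i\ge1$ and $r\ge0$. Then the following hold:
\begin{enumerate}
\item\label{l:d1} $0\le2i\scal\gap{P_i}\le\scal{P_i}{\alpha_i}$ and $0\le-2i\scal\gap{Q_i}\le\scal{Q_i}{\beta_i}$.
\item\label{l:d2} $\norm{u_{i+r}-u_i}^2\le E(i,r)\le\norm{u_{i+r}-u_i}^2+r\rho^2/i$.
\item\label{l:d3} $E(i+1,r)\le E(i,r)$ and $\sum_{k\ge i}\delta_{k,k+r}\le\frac14E(i,r)$.
\item\label{l:d4} If $0\le j\le2i$, then $\abs{\scal{P_i}{\alpha_j}}+\abs{\scal{Q_i}{\beta_j}}\le2\varepsilon_i+\sigma\varepsilon_j+\sigma\delta_{i,j}$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:d1}: For every $k\in\NN$, monotonicity gives
\begin{equation}\label{e:affine}
\begin{aligned}
0&\le\scal{P_i}{a_i-\overline a_k}=\scal{P_i}{\alpha_i}+2(k-i)\scal\gap{P_i},\\
0&\le\scal{Q_i}{b_i-\overline b_k}=\scal{Q_i}{\beta_i}-2(k-i)\scal\gap{Q_i}.
\end{aligned}
\end{equation}
Take $k=0$ for the upper bounds, and let $k\to\infty$ for the lower ones.

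\ref{l:d2}: Since $x_{i+r}-x_i=u_{i+r}-u_i-2r\gap$ and $u_k-u_{k+1}=2(P_k-Q_k)$, we have
\[
E(i,r)=\norm{u_{i+r}-u_i}^2+4r\sum_{k=i}^{i+r-1}2\scal\gap{P_k-Q_k}.
\]
By \ref{l:d1}, the $k$th summand lies in $[0,\varepsilon_k/i]$. Now use \eqref{e:l2}.

\ref{l:d3}: By \eqref{e:energy}, $E(k,r)-E(k+1,r)=4\delta_{k,k+r}$. By \ref{l:d2}, $E(k,r)\ge0$.

\ref{l:d4}: Apply Lemma~\ref{l:cross} to $A$ at the points $(\xb,\overline a_j)$, $(p_i,a_i)$ and $(p_j,a_j)$. This gives
\[
-\sigma\scal{p_i-p_j}{a_i-a_j}\le\scal{P_i}{\alpha_j}\le\scal{P_i}{a_i-\overline a_j}+\sigma\scal{P_j}{\alpha_j}.
\]
Since $j-i\le i$, \eqref{e:affine} and \ref{l:d1} show that $\scal{P_i}{a_i-\overline a_j}\le2\scal{P_i}{\alpha_i}$. Argue in the same way for $B$ at $(\xb-\gap,\overline b_j)$, $(q_i,b_i)$ and $(q_j,b_j)$, and add the results.
\end{proof}

The following estimate is the quantitative form of period two. What matters is that it is linear in $r$. The triangle inequality applied to the case $r=2$ would give a bound quadratic in $r$.

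\begin{proposition}\label{p:key}
For every $N\ge2$ and every even $r\ge2$,
\[
E(N,r)\le300\,\kappa\rho^2\,\frac rN.
\]
\end{proposition}
\begin{proof}
Let $n=\lfloor N/2\rfloor$, so that $n\ge N/3$. By Lemma~\ref{l:drift}\ref{l:d3}, it suffices to find $i\in[n,2n]$ with $E(i,r)\le97\kappa\rho^2r/n$. If $r>n/2$, then Lemma~\ref{l:drift}\ref{l:d2} gives $E(n,r)\le4\rho^2+r\rho^2/n\le9r\rho^2/n$. So assume that $r\le n/2$.

By a \emph{diagonal sum} of an array indexed by $I\times I$, we mean the sum of the absolute values of its entries over all $(i,j)\in I\times I$ with a given value of $j-i$. Take $I=\{n,\dots,2n\}$. By Lemma~\ref{l:drift}\ref{l:d2}\&\ref{l:d3}, the diagonal sums of $(\delta_{i,j})$ are at most $5\rho^2/4$. By Lemma~\ref{l:drift}\ref{l:d4} and \eqref{e:l2}, those of $(\scal{P_i}{\alpha_j})$ and of $(\scal{Q_i}{\beta_j})$ are therefore at most
\[
\tfrac14(2+\sigma+5\sigma)\rho^2\le2\sigma\rho^2.
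\]
By Cauchy--Schwarz and \eqref{e:l2}, those of $(\scal{P_i}{P_j})$ are at most $\rho^2/(4\mu)$.

Split $u_i=m_i-o_i$ into a mean part and an oscillating part:
\[
m_i=\tfrac12(u_{i+1}+u_i)=P_i-\beta_i,\qquad o_i=\tfrac12(u_{i+1}-u_i)=Q_i-P_i.
\]
Set $c(i,j)=\scal{o_i}{m_j}$. Expanding $\scal{Q_i}{\beta_j}=\scal{o_i+P_i}{P_j-m_j}$ and using $u_k=P_k+\alpha_k$, we obtain
\[
c(i,j)=-\scal{Q_i}{\beta_j}+\tfrac12\scal{P_j}{P_{i+1}+\alpha_{i+1}-\alpha_i}-\tfrac12\scal{P_i}{P_{j+1}+\alpha_{j+1}+\alpha_j}.
\]
Hence the diagonal sums of $c$ on $\{n,\dots,2n-1\}^2$ are at most
\begin{equation}\label{e:cdiag}
6\sigma\rho^2+\frac{\rho^2}{4\mu}\le6\kappa\rho^2.
\end{equation}

Because $r$ is even, there are three expressions for the same vector:
\[
u_{i+r}-u_i=2\sum_{k=0}^{r-1}o_{i+k}=-2\sum_{k=0}^{r-1}(-1)^km_{i+k}=(m_{i+r}-m_i)-(o_{i+r}-o_i).
\]
Pair the first sum with $m_{i+r}-m_i$ and the second with $o_{i+r}-o_i$. Only mixed products remain:
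\[
\norm{u_{i+r}-u_i}^2=2\sum_{k=0}^{r-1}\Big(c(i+k,i+r)-c(i+k,i)+(-1)^k\big(c(i+r,i+k)-c(i,i+k)\big)\Big).
\]
Sum this over $n\le i\le2n-1-r$. Each of the $4r$ terms runs along one diagonal, so the total is at most $48\kappa\rho^2r$ by \eqref{e:cdiag}. There are $n-r\ge n/2$ values of $i$. One of them thus satisfies $\norm{u_{i+r}-u_i}^2\le96\kappa\rho^2r/n$. For this $i$, Lemma~\ref{l:drift}\ref{l:d2} gives $E(i,r)\le97\kappa\rho^2r/n$.
\end{proof}

We now pass to the last iterate by comparing averages over windows of doubling length. This is a standard device; a related use of suffix averages appears in \cite{SZ}.

\begin{theorem}[\textbf{last-iterate rates}]\label{t:upper}
Assume \eqref{e:H}. Let $y\in\fix(\gap+T)$ and $\kappa=\sigma+1/\mu$. Then, for every $N\ge2$:
\begin{enumerate}
\item\label{t:u1} $\displaystyle\norm{x_N-x_{N+2}-4\gap}\le25\sqrt\kappa\,\frac{\norm{x_0-y}}{\sqrt N}$.
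\item\label{t:u2} $\displaystyle\norm{J_Ax_N-\xb}\le20\sqrt{\frac\kappa\mu}\,\frac{\ln N}{\sqrt N}\,\norm{x_0-y}$.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:u1}: The left side equals $\norm{u_{N+2}-u_N}$. Combine Lemma~\ref{l:drift}\ref{l:d2} with Proposition~\ref{p:key} for $r=2$.

\ref{t:u2}: For $J\ge1$ set $M_J=\frac1J\sum_{k<J}P_{N+2k}$. Then $M_1=P_N$ and
\[
M_{2J}-M_J=\frac1{2J}\sum_{k<J}(p_{N+2k+2J}-p_{N+2k}).
\]
Cauchy--Schwarz, strong monotonicity, Lemma~\ref{l:drift}\ref{l:d3} and Proposition~\ref{p:key} give
\[
\norm{M_{2J}-M_J}^2\le\frac1{4J\mu}\sum_{i\ge N}\delta_{i,i+2J}\le\frac{E(N,2J)}{16J\mu}\le\frac{75}2\cdot\frac{\kappa\rho^2}{\mu N}.
\]
Let $L=\lceil\log_2N\rceil$, so that $1\le L\le2.9\ln N$. By \eqref{e:l2}, $\norm{M_{2^L}}^2\le\rho^2/(4\mu N)$. Summing over $J=1,2,\dots,2^{L-1}$ yields
\[
\norm{P_N}\le(6.2L+0.5)\sqrt{\frac\kappa\mu}\,\frac\rho{\sqrt N}\le20\sqrt{\frac\kappa\mu}\,\frac{\ln N}{\sqrt N}\,\rho.\qedhere
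\]
\end{proof}

\begin{remark}
If $B$ is only maximally monotone, then there is no dimension-free rate. Let $e_0,\dots,e_N$ be the standard basis of $\RR^{N+1}$, and let $A=\partial(\frac12\norm\cdot^2+\iota_{\RR e_0})$. Let $B$ be the maximally monotone operator whose reflected resolvent is the linear map with $e_0\mapsto0$ and $e_k\mapsto-e_{k-1}$ for $k\ge1$. Then $0\in\fix T$ and $\xb=0$. The starting point $x_0=e_N$ gives $J_Ax_N=e_0/2$.
\end{remark}

\subsection{A matching lower bound}

The proof of Theorem~\ref{t:upper} loses the same amount at each of about $\ln N$ scales. We now construct an orbit on which all these losses add up. The starting point stores a pulse of logarithmic shape. The iteration shifts the pulse along, and its peak reaches the shadow at time $N$. The work lies in showing that a \emph{convex function} can produce this shift. For that we need the following cancellation.

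\begin{lemma}\label{l:pulse}
Let $N\ge3$, and set $\eta_k=\max\{0,\ln(N/(\abs k+1))\}$ for $k\in\ZZ$. Then $\sum_k\eta_k^2\le4N$. Moreover, for all $i,j\le0$,
\begin{equation}\label{e:pulse}
\Big|\sum_{k\ge0}(\eta_{i+k+1}\eta_{j+k}-\eta_{i+k}\eta_{j+k+1})\Big|\le\tfrac14\max\{\eta_i,\eta_j\}^2+14.
\end{equation}
\end{lemma}
\begin{proof}
The first claim follows from $\int_0^N\ln^2(N/t)\,dt=2N$. The inequality $\abs{\ln(s/t)}\le\abs{s-t}/\sqrt{st}$ gives
\begin{equation}\label{e:eta}
\abs{\eta_k-\eta_l}\le\frac{\abs{k-l}}{\sqrt{(k+1)(l+1)}}\qquad(k,l\ge0).
\end{equation}
The sum in \eqref{e:pulse} is antisymmetric in $(i,j)$, so assume that $D=j-i\ge1$. Put $w_k=\eta_{k+D}-\eta_k$ and $\gamma_k=(\eta_{k+1}-\eta_k)(w_k+w_{k+1})$. Then
\[
\eta_{k+1}\eta_{k+D}-\eta_k\eta_{k+D+1}=\gamma_k+\eta_kw_k-\eta_{k+1}w_{k+1}.
\]
The sum in \eqref{e:pulse} therefore equals $\eta_i(\eta_j-\eta_i)+\sum_{k\ge i}\gamma_k$. The first term lies in $[0,\eta_j^2/4]$. Since $i\le-D$, the second splits into three ranges, which we estimate by \eqref{e:eta} and the evenness of $\eta$.

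\textsc{Range 1:} $k\ge D$. Here $\abs{\gamma_k}\le2D/(k+1)^2$. These terms contribute at most $2$.

\textsc{Range 2:} $-D\le k\le D-1$. For $0\le k\le D-1$ we pair $k$ with $-1-k$:
\[
\gamma_k+\gamma_{-1-k}=(\eta_{k+1}-\eta_k)\big((\eta_{D+k}-\eta_{D-k})+(\eta_{D+k+1}-\eta_{D-k-1})\big).
\]
The absolute value is at most $4/\sqrt{D(D-k)}$. These terms contribute at most $8$.

\textsc{Range 3:} $k=-D-l$ with $l\ge1$. Here $\abs{\gamma_k}\le2D\,l^{-1/2}(D+l)^{-3/2}$. These terms contribute at most $2D\int_0^\infty t^{-1/2}(D+t)^{-3/2}\,dt=4$.
\end{proof}

In the next proof we prescribe the orbit first and then build $g$ as a maximum of affine functions. This is the usual convex interpolation technique; see \cite{THG}.

\begin{theorem}[\textbf{sharpness}]\label{t:lower}
Let $\mu>0$, $N\ge3$ and $X=\RR^{4N+3}$. There exist a two-dimensional subspace $U$, a convex piecewise affine function $g\colon X\to\RR$ and a point $x_0\neq0$ with the following properties. For $f=\frac\mu2\norm\cdot^2+\iota_U$ and $(A,B)=(\partial f,\partial g)$, we have $0\in\fix T$, $Z=\{0\}$,
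\[
\norm{J_Ax_N}\ge\frac{1}{9(1+\mu)}\,\frac{\ln N}{\sqrt N}\,\norm{x_0}
\qquad\text{and}\qquad
\norm{x_{N-2}-x_N}\ge\frac{\norm{x_0}}{9\sqrt N}.
\]
\end{theorem}
\begin{proof}
\emph{The orbit.} With $\eta$ as in Lemma~\ref{l:pulse}, set $h_n=\eta_{n-N+1}$ for $n\in\ZZ$. Then $h_n=0$ for $n\le0$ and for $n\ge2N-2$. Also $h_{N-1}=\ln N$, and $0\le h_n-h_{n-1}\le1$ for $n\le N-1$. For $n\ge0$ let $H_n=(h_n,\dots,h_{n+2N-1})\in\RR^{2N}$, so that
\[
\scal{H_i}{H_j}=\sum_{k\ge0}h_{i+k}h_{j+k}.
\]
Let $e_n=(1,0)$ for even $n$ and $e_n=(0,1)$ for odd $n$. Write $X=\RR\times(\RR^{2N}\otimes\RR^2)\times\RR^2$, and let $U=\{0\}\times\{0\}\times\RR^2$. Then $J_A=P_U/(1+\mu)$ and
\[
R_A(\xi,w,\zeta)=(-\xi,-w,\theta\zeta),\qquad\text{where }\theta=\frac{1-\mu}{1+\mu}\in\left]-1,1\right[.
\]
For $0\le n\le N$, \emph{define}
\[
x_n=\Big((-1)^n\frac{4N-2n}{\sqrt N},\ H_n\otimes e_n,\ \tfrac12h_{n-1}e_n\Big).
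\]
For $0\le n<N$, define $q_n=\frac12(R_Ax_n+x_{n+1})$ and $b_n=\frac12(R_Ax_n-x_{n+1})$. If $b_n\in\partial g(q_n)$, then $J_BR_Ax_n=q_n$, and hence $\PR x_n=x_{n+1}$. We now find such a $g$.

\emph{The inner products.} Let $0\le i,j<N$, and set
\[
\tau_j=\frac{4N-2j-1}N\ge2,\qquad z_j=\tfrac14\big(\sqrt3\,h_j,\ \theta h_{j-1}\big)\in\RR^2,\qquad K_{i,j}=\scal{H_{i+1}}{H_j}-\scal{H_i}{H_{j+1}}.
\]
The three blocks of $X$ contribute to $\scal{b_i}{q_j}$ as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
&\text{first block}&\text{second block}&\text{third block}\\\hline
i-j\text{ even}&\tau_j&\frac14h_ih_j&\frac1{16}(\theta^2h_{i-1}h_{j-1}-h_ih_j)\\
i-j\text{ odd}&-\tau_j&\frac14K_{i,j}&\frac\theta{16}(h_{i-1}h_j-h_ih_{j-1})
\end{array}
\]
We claim that
\begin{equation}\label{e:interp}
\scal{b_i}{q_j}\le\tau_j+\tfrac12\norm{z_i}^2+\tfrac12\norm{z_j}^2,\qquad\text{with equality if }i=j.
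\end{equation}
If $i-j$ is even, then $\scal{b_i}{q_j}=\tau_j+\scal{z_i}{z_j}$, and the claim follows. Let $i-j$ be odd, and put $h=\max\{h_i,h_j\}$. Lemma~\ref{l:pulse} gives $\abs{K_{i,j}}\le h^2/4+14$. Furthermore,
\[
\abs{h_{i-1}h_j-h_ih_{j-1}}=\abs{h_i(h_j-h_{j-1})-h_j(h_i-h_{i-1})}\le h\le\tfrac12(h^2+1).
\]
Therefore
\[
\scal{b_i}{q_j}\le-\tau_j+\tfrac72+\tfrac1{32}+\tfrac3{32}h^2\le\tau_j+\tfrac3{32}h^2.
\]
Since $\frac3{32}h^2\le\frac12\norm{z_i}^2+\frac12\norm{z_j}^2$, this proves \eqref{e:interp}.

\emph{The function.} Define
\[
g(x)=\max\Big\{0,\ \max_{0\le i<N}\big(\scal{b_i}x-\tfrac12\norm{z_i}^2\big)\Big\}.
\]
By \eqref{e:interp}, the $j$th affine piece attains the maximum at $q_j$, with value $\tau_j+\frac12\norm{z_j}^2>0$. Hence $b_j\in\partial g(q_j)$, and $x_n=\PR^nx_0$ for $n\le N$. Both $f$ and $g$ are minimized at $0$. Thus $0\in\fix T$, $\gap=0$ and $Z=\{0\}$.

Finally, $0<\norm{x_0}^2=16N+\norm{H_0}^2\le20N$. The third block gives
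\[
\norm{J_Ax_N}=\frac{\ln N}{2(1+\mu)},\qquad\norm{x_{N-2}-x_N}\ge\tfrac12(h_{N-1}-h_{N-3})=\tfrac12\ln3>\tfrac12.
\]
Since $2\sqrt{20}<9$, both estimates follow.
\end{proof}

\begin{remark}
Fix $\mu>0$ and $\sigma\ge1$. Take the supremum of $\norm{J_Ax_N-\xb}$ over all spaces and operators satisfying \eqref{e:H}, and over all $x_0$ within distance $1$ of $\fix(\gap+T)$. By Theorems~\ref{t:upper} and~\ref{t:lower}, this supremum is of exact order $\ln N/\sqrt N$.

The same holds if only inconsistent problems are admitted. Indeed, append to the example one coordinate on which $f$ is $\iota_{\{0\}}$ and $g$ is $\iota_{\{1\}}$. On this coordinate $\PR$ is a translation. So $\gap$ becomes nonzero, while the errors and the distance to $\fix(\gap+T)$ stay the same.
\end{remark}

\section{Application to optimization problems}\label{s:opt}

In this section,
\[
\boxed{\text{$f$ is $\mu$-strongly convex, $g$ is convex, and $(A,B)=(\partial f,\partial g)$.}}
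\]
By Example~\ref{ex:ab}\ref{ex:ab1}, Theorem~\ref{t:period} always applies, and Theorem~\ref{t:upper} applies with $\sigma=1$ if $Z\neq\varnothing$. The gap vector has the following meaning.

\begin{fact}\label{f:gap}
We have $\gap=P_{\overline{\dom f-\dom g}}\,0$.
\end{fact}
\begin{proof}
See \cite[Lemma~5.1(ii)]{BCKMS}.
\end{proof}

Period two lets us replace the condition $Z\neq\varnothing$ by attainment of the gap. The telescoping of function values in Step~2 below follows the idea of \cite[Lemma~5]{RLY}.

\begin{theorem}[\textbf{convergence without normal solutions}]\label{t:nomult}
Suppose that $\gap\in\dom f-\dom g$. Then $F=-\scal\gap\cdot+f+g(\cdot-\gap)$ has a unique minimizer $\xb$, and
\[
p_n=\prox_f\PR^nx_0\to\xb,\qquad\tfrac12(q_n+q_{n+1})\to\xb-\gap.
\]
\end{theorem}
\begin{proof}
The function $F$ is proper, lower semicontinuous and strongly convex, so $\xb$ exists and is unique. Set
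\[
P_n=p_n-\xb,\qquad Q_n=q_n-\xb+\gap,\qquad D_n=P_n-Q_n,\qquad t_n=\tfrac12(D_n+D_{n+1}).
\]
By \eqref{e:minus}, $D_n=\frac12(x_n-x_{n+1})-\gap=a_n+b_n-\gap$. Hence $(D_n)$ is bounded, and $\scal\gap{D_n}\ge0$ by \eqref{e:proj}. Theorem~\ref{t:period}\ref{t:p1} says that $t_n\to0$. By \eqref{e:summable}, $(\delta_{n,n+1})$ is summable, and so is $(\norm{\Delta p_n}^2)$ by strong monotonicity. Define
\[
\Gamma_n=\big(f(\xb)-f(p_n)+\scal{a_n}{P_n}\big)+\big(g(\xb-\gap)-g(q_n)+\scal{b_n}{Q_n}\big)\ge\tfrac\mu2\norm{P_n}^2.
\]
It suffices to show that $\Gamma_n\to0$.

\textsc{Step 1:} \emph{$(P_n)$ is bounded and $(\Gamma_n+\Gamma_{n+1})$ converges.}
The subgradient inequalities at $p_n$ and $q_n$, and the identity $\Delta a_n+\Delta b_n=\Delta D_n$, give
\begin{align*}
\Delta\Gamma_n&\le\scal{\Delta a_n}{P_{n+1}}+\scal{\Delta b_n}{Q_{n+1}}\\
&=\tfrac12\scal{\Delta D_n}{P_n+P_{n+1}}-\scal{\Delta b_n}{t_n}+\tfrac12\delta_{n,n+1}.
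\end{align*}
By \eqref{e:plus}, $\Delta b_n=\Delta p_n+2t_n+2\gap$. Also,
\[
\scal{P_{n+1}}{D_{n+1}}-\scal{P_n}{D_n}=\tfrac12\scal{\Delta D_n}{P_n+P_{n+1}}+\scal{\Delta p_n}{t_n}.
\]
Thus $\Lambda_n=\Gamma_n-\scal{P_n}{D_n}$ satisfies
\[
\Delta\Lambda_n\le-2\scal{\Delta p_n}{t_n}-2\norm{t_n}^2-2\scal\gap{t_n}+\tfrac12\delta_{n,n+1}\le\tfrac12\norm{\Delta p_n}^2+\tfrac12\delta_{n,n+1}.
\]
The right side is summable, so $(\Lambda_n)$ is bounded above. Since $\Lambda_n\ge\frac\mu2\norm{P_n}^2-\norm{P_n}\norm{D_n}$, the sequence $(P_n)$ is bounded and $(\Lambda_n)$ is bounded below. Hence $(\Lambda_n)$ converges. Moreover,
\[
\scal{P_n}{D_n}+\scal{P_{n+1}}{D_{n+1}}=2\scal{P_n}{t_n}+\scal{\Delta p_n}{D_{n+1}}\to0.
\]
Therefore $\Gamma_n+\Gamma_{n+1}\to\gamma$ for some $\gamma\ge0$.

\textsc{Step 2:} \emph{$\gamma=0$.}
Set $\Phi_n=f(p_n)+g(q_n)-\scal\gap{p_n}-F(\xb)$ and $z_n=x_n+2n\gap-\xb$. Then $D_n=\frac12(z_n-z_{n+1})$. By \eqref{e:plus}, $P_n-b_n=\frac12(z_n+z_{n+1})-(2n+1)\gap$. Hence
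\[
\Gamma_n+\Phi_n=\scal{a_n-\gap}{P_n}+\scal{b_n}{Q_n}=\scal{D_n}{P_n-b_n}\le\tfrac14\big(\norm{z_n}^2-\norm{z_{n+1}}^2\big).
\]
So the partial sums of $\sum(\Gamma_n+\Phi_n)$ are bounded above.

Let $\widehat p_n=\frac12(p_n+p_{n+1})$ and $\widehat q_n=\frac12(q_n+q_{n+1})$. By convexity,
\[
\tfrac12(\Phi_n+\Phi_{n+1})\ge f(\widehat p_n)+g(\widehat q_n)-\scal\gap{\widehat p_n}-F(\xb).
\]
The sequence $(\widehat p_n)$ is bounded, and $\widehat p_n-\widehat q_n=\gap+t_n\to\gap$. Every subsequence thus has a further subsequence along which $\widehat p_n\weakly p$ and $\widehat q_n\weakly p-\gap$ for some $p$. Weak lower semicontinuity and $F(p)\ge F(\xb)$ now give $\liminf(\Phi_n+\Phi_{n+1})\ge0$. If $\gamma$ were positive, then grouping the terms of $\sum(\Gamma_n+\Phi_n)$ in pairs would give partial sums tending to $+\infty$. Hence $\gamma=0$ and $\Gamma_n\to0$.
\end{proof}

For best approximation problems we obtain the same alternative that Bauschke and Borwein \cite{BB94} proved for Dykstra's algorithm. The case of polyhedral sets in finite dimensions is covered by \cite[Proposition~5.5]{BCKMS}.

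\begin{corollary}\label{c:sets}
Let $U$ and $V$ be nonempty closed convex subsets of $X$, and let $w\in X$. Set $f=\frac\mu2\norm{\cdot-w}^2+\iota_U$ and $g=\iota_V$. Then $\frac14(x_n-x_{n+2})\to\gap=P_{\overline{U-V}}0$, and exactly one of the following holds:
\begin{enumerate}
\item $U\cap(\gap+V)\neq\varnothing$ and $p_n\to P_{U\cap(\gap+V)}w$.
\item $U\cap(\gap+V)=\varnothing$ and $\norm{p_n}\to+\infty$.
\end{enumerate}
The first case occurs whenever $U$ or $V$ is bounded.
\end{corollary}
\begin{proof}
The first assertion follows from Theorem~\ref{t:period}\ref{t:p1} and Fact~\ref{f:gap}. Put $W=U\cap(\gap+V)$.

If $z,z'\in W$, then $z-z'+\gap\in U-V$, so $\scal\gap{z-z'}\ge0$. By symmetry, $\scal\gap\cdot$ is constant on $W$. If $W\neq\varnothing$, the minimizer in Theorem~\ref{t:nomult} is therefore $P_Ww$.

Suppose that $(p_n)$ has a bounded subsequence. Since $\Delta p_n\to0$, the points $\frac12(p_n+p_{n+1})\in U$ have a weak cluster point $p\in U$. By Theorem~\ref{t:period}\ref{t:p1}, $p-\gap$ is a weak cluster point of the points $\frac12(q_n+q_{n+1})\in V$. Hence $p\in W$.

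Finally, if one set is bounded, then it is weakly compact. So $U-V$ is closed and contains $\gap$.
\end{proof}

Corollary~\ref{c:sets} applies to the minimum-energy control problems proposed in \cite[Section~7]{BCKMS}; see also \cite{BKM}. There $w=0$, $U$ is a bounded box in $L^2$, and $V$ is the set of controls that steer a linear system between two given states. Suppose that the system has continuous coefficients and that some unconstrained control does this steering. Then $V$ is a nonempty closed affine subspace. So the shadows converge in $L^2$ to the control of least energy among those in the box that are nearest to $V$. This holds even though $Z$ may be empty, as it is in the following simple instance.

\begin{example}\label{ex:control}
Let $X=L^2[-1,1]$, $w=0$,
\[
U=\{u\in X\mid\abs u\le1\text{ a.e.}\},\qquad V=\Big\{u\in X\ \Big|\ \int_{-1}^1t\,u(t)\,dt=2\Big\},
\]
and let $f$ and $g$ be as in Corollary~\ref{c:sets}. Then $Z=\varnothing$, yet $p_n\to\sign$ in $X$ for every $x_0$.
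\end{example}
\begin{proof}
The maximum of $\int t\,u(t)\,dt$ over $U$ is $1$, and only $u=\sign$ attains it. Hence $\gap(t)=-\frac32t$ and $U\cap(\gap+V)=\{\sign\}$. Convergence follows from Corollary~\ref{c:sets}.

If $Z\neq\varnothing$, then $Z=\{\sign\}$. So there are $c\in\RR$ and $\nu\in N_U(\sign)$ with $\mu\sign(t)+\nu(t)=ct$ a.e. Since $\nu(t)\sign(t)\ge0$ a.e., this forces $c\abs t\ge\mu$ a.e., which is impossible.
\end{proof}

\section{Conclusion and future work}\label{s:conc}

For a uniformly monotone operator paired with an angle-bounded one, the lack of averaging in the Peaceman--Rachford algorithm causes at worst an oscillation of period two. The gap vector can then be read from two consecutive steps. Under \eqref{e:H}, the worst-case error of the last shadow over all dimensions has exact order $\ln n/\sqrt n$. For a strongly convex $f$ and a convex $g$, the shadows converge as soon as the gap between the domains is attained.

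Three questions are left open. We do not know whether Theorem~\ref{t:nomult} holds when $f$ is only uniformly convex. We do not know whether $(x_{2n}+4n\gap)$ converges weakly under \eqref{e:H} when $\gap\neq0$. Finally, the example in Theorem~\ref{t:lower} has dimension proportional to the number of steps, and we have not determined the worst case in a fixed dimension.

\begin{thebibliography}{99}
\small

\bibitem{ACT} R. Andrews, J. Carpentier and A. Taylor, Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms, arXiv:2506.22428.

\bibitem{BBR} J.-B. Baillon, R. E. Bruck and S. Reich, On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces, \emph{Houston J. Math.} 4 (1978), 1--9.

\bibitem{BGSB} G. Banjac, P. Goulart, B. Stellato and S. Boyd, Infeasibility detection in the alternating direction method of multipliers for convex optimization, \emph{J. Optim. Theory Appl.} 183 (2019), 490--519.

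\bibitem{BB94} H. H. Bauschke and J. M. Borwein, Dykstra's alternating projection algorithm for two sets, \emph{J. Approx. Theory} 79 (1994), 418--443.

\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, second edition, Springer, 2017.

\bibitem{BM} H. H. Bauschke and W. M. Moursi, On the Douglas--Rachford algorithm for solving possibly inconsistent optimization problems, arXiv:2106.11547.

\bibitem{BrBr} H. Brezis and F. E. Browder, Nonlinear integral equations and systems of Hammerstein type, \emph{Adv. Math.} 18 (1975), 115--147.

\bibitem{BH} H. Brezis and A. Haraux, Image d'une somme d'op\'erateurs monotones et applications, \emph{Israel J. Math.} 23 (1976), 165--186.

\bibitem{BR} L. Brice\~no-Arias and F. Rold\'an, Optimal leveraging of smoothness and strong convexity for Peaceman--Rachford splitting, arXiv:2601.12190.

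\bibitem{BCKMS} R. S. Burachik, B. I. Caldwell, C. Y. Kaya, W. M. Moursi and M. Saurette, On the Douglas--Rachford and Peaceman--Rachford algorithms in the presence of uniform monotonicity and the absence of minimizers, arXiv:2201.06661, version dated May 21, 2024.

\bibitem{BKM} R. S. Burachik, C. Y. Kaya and W. M. Moursi, Infeasible and critically feasible optimal control, arXiv:2401.08176.

\bibitem{DY} D. Davis and W. Yin, Faster convergence rates of relaxed Peaceman--Rachford and ADMM under regularity assumptions, \emph{Math. Oper. Res.} 42 (2017), 783--805.

\bibitem{GB} P. Giselsson and S. Boyd, Linear convergence and metric selection for Douglas--Rachford splitting and ADMM, \emph{IEEE Trans. Automat. Control} 62 (2017), 532--544.

\bibitem{GO} E. Goles and J. Olivos, Periodic behaviour of generalized threshold functions, \emph{Discrete Math.} 30 (1980), 187--189.

\bibitem{LM} P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, \emph{SIAM J. Numer. Anal.} 16 (1979), 964--979.

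\bibitem{LH} K. Liu and J. Hu, Sharp last-iterate objective bounds for Douglas--Rachford splitting, arXiv:2612.01305.

\bibitem{LMV} L. Liu, W. M. Moursi and J. Vanderwerff, Strongly nonexpansive mappings revisited: uniform monotonicity and operator splitting, \emph{SIAM J. Optim.} 33 (2023), 2570--2597.

\bibitem{Opial} Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, \emph{Bull. Amer. Math. Soc.} 73 (1967), 591--597.

\bibitem{Pazy} A. Pazy, Asymptotic behavior of contractions in Hilbert space, \emph{Israel J. Math.} 9 (1971), 235--240.

\bibitem{PR55} D. W. Peaceman and H. H. Rachford, The numerical solution of parabolic and elliptic differential equations, \emph{J. Soc. Indust. Appl. Math.} 3 (1955), 28--41.

\bibitem{RLY} E. K. Ryu, Y. Liu and W. Yin, Douglas--Rachford splitting and ADMM for pathological convex optimization, arXiv:1801.06618.

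\bibitem{SZ} O. Shamir and T. Zhang, Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes, \emph{Proc. 30th International Conference on Machine Learning}, 2013.

\bibitem{THG} A. B. Taylor, J. M. Hendrickx and F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, \emph{Math. Program.} 161 (2017), 307--345.

\end{thebibliography}

\end{document}
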